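\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Rn}{\mathfrak{R}_n}
\newcommand{\Rs}{\mathfrak{R}_n^{\mathrm{sm}}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\shc}{\operatorname{shc}}

\title{Minimax Targeted Regularization for Dose Curves\\
with Exponential Dispersion Family Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
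Targeted regularization corrects the bias of causal effect estimators built from flexible outcome and propensity models. For the average dose canonical function (ADCF) of an exponential dispersion family, Li et al.\ (2025) give the $L^2$ rate $n^{-1/3}\sqrt{\log n}+r_1r_2+r_2^2$, where $r_1$ and $r_2$ are the uniform propensity and outcome errors. The last term remains even when the propensity score is known. We determine how much of it is necessary. First, we construct a targeted estimator with rate $n^{-\ell/(2\ell+1)}+r_1r_2+r_2^{k+1}$ for an $\ell$-smooth ADCF and any positive integer $k$ below the number of values of the outcome. It needs no sample splitting, and for infinitely divisible families it needs no knowledge of the dispersion. Second, we find the minimax risk given black-box nuisance estimates, up to constants, for every family and all $n,r_1,r_2$. With a correct propensity score and a wrong outcome model, consistency is possible exactly when the support of the outcome satisfies the M\"untz condition. The oracle rate is possible exactly when the outcome has finite Fisher information for location. We evaluate the risk for binomial, Poisson and Gamma outcomes. Third, when the outcome models are smooth in the dose, a multiscale estimator does better still. For Poisson outcomes it removes the extra term for $r_2$ up to the order $(\log\log n/\log n)^{\ell}$, and this threshold is sharp.
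\end{abstract}

\section{Introduction}

Causal effects of continuous treatments are often estimated by fitting neural networks to the outcome and the treatment, and then correcting the bias of the plug-in estimate. Targeted regularization \citep{shi,nie} makes this correction through a fluctuation parameter. Its appeal is double robustness: an accurate propensity score should compensate for a poor outcome model, and conversely.

\citet{li} carry this method over to outcomes from an Exponential Dispersion Family (EDF). Their target is the Average Dose Canonical Function (ADCF) $\psi$, and their main theorem states that
\begin{equation}\label{eq:old}
\|\hat\psi-\psi\|_{L^2}=O_p\bigl(n^{-1/3}\sqrt{\log n}+r_1r_2+r_2^2\bigr),
\end{equation}
where $r_1$ and $r_2$ are the uniform errors of the propensity and outcome models. For the dose curve on the mean scale, the first term is known to be replaceable by the oracle regression rate \citep{kennedy,bonvini}. The term $r_2^2$ is a different matter. It comes from the curvature of the link, and no propensity model reduces it. \citet{jin} prove that such a term is unavoidable for a class of scalar targets that includes the average log-odds difference.

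However, a first-order correction uses only the conditional mean of the outcome, while an EDF specifies its whole conditional law. In likelihood models, scores can be made orthogonal to higher orders \citep{bjw}. This leaves open how far the correction can be pushed before its variance dominates, which families allow true double robustness, and how the order of correction should interact with smoothing in the dose. We address these questions through three contributions.

\begin{enumerate}
\item \textbf{A faster targeted estimator.} We replace \eqref{eq:old} by $n^{-\ell/(2\ell+1)}+r_1r_2+r_2^{k+1}$, where $k$ is arbitrary if the outcome takes infinitely many values. The nuisance models may be fitted on the same sample, and the dispersion of an infinitely divisible family may be unknown (Theorem~\ref{thm:rate}).

\item \textbf{The minimax risk for every family.} We prove matching upper and lower bounds for all $n,r_1,r_2$ (Theorem~\ref{thm:minimax}). We then classify the families by the kind of double robustness they allow (Theorem~\ref{thm:class}), and compute the rates for Poisson and Gamma outcomes (Theorems~\ref{thm:poisson} and~\ref{thm:gamma}).

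\item \textbf{Multiscale targeting.} When the outcome models are smooth in the dose, as \citet{li} assume, we give each order of correction its own sieve. This restores full double robustness for all Gamma families and yields a sharp threshold for the Poisson family (Theorem~\ref{thm:smooth}).
\end{enumerate}

\section{Problem Statement and Notations}

The data are $n$ independent copies of $Z=(X,A,Y)\sim\mP$, with covariates $X\in[0,1]^d$ and treatment $A\in[0,1]$. The law of $X$ is unrestricted, and $A$ has conditional density $\pi(a\mid x)$. Given $(X,A)=(x,a)$, the outcome has law $Q_{\theta(x,a)}$, where
\[
Q_\theta(dy)=\exp\{(y\theta-\kappa(\theta))/\varphi\}\,\nu_\varphi(dy),\qquad\theta\in\Theta .
\]
Here $\Theta$ is the interior of the natural parameter space. The dispersion $\varphi$ is known, except in Theorem~\ref{thm:rate}(b). The mean is $\mu=\kappa'(\theta)$ and the link is $h=(\kappa')^{-1}$. Let $S$ be the support of $\nu_\varphi$, and let $N=|S|\in\{2,3,\dots,\infty\}$. The target is the functional studied by \citet{li},
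\[
\psi(a)=\mE[\theta(X,a)]=\mE[h(\mu(X,a))].
\]
We call the nuisance estimates $\hat\pi$ and $\hat\theta=h(\hat\mu)$ the \emph{pilots}.

\begin{assumption}[Model]\label{as:model}
(i) $\theta$ and $\hat\theta$ take values in a compact interval $J\subset\Theta$ of length $2\bar r>0$. (ii) $\pi$ and $\hat\pi$ take values in $[1/c_\pi,c_\pi]$, where $c_\pi>1$. (iii) $\psi\in\Sigma(\ell,C_\Sigma)$ for some $\ell,C_\Sigma>0$.
\end{assumption}

By (i), $\|\hat\mu-\mu\|_\infty$ and $\|\hat\theta-\theta\|_\infty$ agree up to constant factors.

\paragraph{Notation}
Put $m=\lceil\ell\rceil$ and $\gamma=\ell/(2\ell+1)$. The class $\Sigma(\ell,C_\Sigma)$ consists of the functions on $[0,1]$ whose derivative of order $m-1$ is H\"older with exponent $\ell-m+1$ and constant $C_\Sigma$. We write $\mE_\theta$ for expectation under $Q_\theta$, $\mE_X$ for integration over $X$, and $\mP_n$ for the empirical measure. With independent random signs $\tau_i$, let $\Rad_n(\mathcal F)=\mE\sup_{f\in\mathcal F}|n^{-1}\sum_i\tau_if(X_i,A_i)|$. The positive constants $c,C$, and those in $\asymp$, may depend on the family, on the constants in the assumptions, and on the order $k$ when it is fixed. They do not depend on $n,d,r_1,r_2$.

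\section{Plug-in Estimator}

For a fixed pilot with $\|\hat\theta-\theta\|_\infty\le r_2$, the plug-in estimator $\mP_n[\hat\theta(X,\cdot)]$ has $L^2$ risk at most $Cn^{-1/2}+r_2$. Improving on it requires an estimate of the error $u=\theta-t$ at a point where the pilot equals $t$. First-order methods use the residual $(Y-\kappa'(t))/\kappa''(t)$. Its mean is
\[
\frac{\kappa'(t+u)-\kappa'(t)}{\kappa''(t)}=u+\frac{\kappa'''(t)}{2\kappa''(t)}u^2+O(|u|^3).
\]
The quadratic term is the source of $r_2^2$ in \eqref{eq:old}, so we change the residual.

\section{Methodology}

Section~\ref{sec:tr} constructs the estimator and gives its rate. Section~\ref{sec:minimax} determines the minimax risk, Section~\ref{sec:examples} evaluates it for particular families, and Section~\ref{sec:smooth} treats outcome models that are smooth in the dose. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Higher-Order Targeted Regularization}\label{sec:tr}

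\paragraph{Polynomial residuals.}
The next lemma is the higher-order orthogonalization of \citet{bjw}, specialized to the canonical parameter. It takes the form of a Stein identity restricted to polynomials.

\begin{lemma}\label{lem:res}
For $1\le k<N$ and $t\in\Theta$, there is a unique polynomial $g_k(\cdot\,;t)$ of degree at most $k$ such that
\[
\mE_t[g_k(Y;t)p(Y)]=\varphi\,\mE_t[p'(Y)]\quad\text{for all polynomials $p$ of degree at most $k$}.
\]
Its coefficients are analytic in $t$, and $|\mE_\theta g_k(Y;t)-(\theta-t)|\le C|\theta-t|^{k+1}$ for $\theta,t\in J$.
\end{lemma}

The first-order residual is $g_1$. For Poisson outcomes with pilot mean $\hat\mu$, the next one is
\[
g_2=\frac{y-\hat\mu}{\hat\mu}-\frac{(y-\hat\mu)^2-y}{2\hat\mu^2}.
\]

\paragraph{Fluctuation model.}
For $K$ a power of two, let $\mathcal B_K$ be the piecewise polynomials of degree less than $m$ on $K$ equal cells of $[0,1]$. Let $\Pi_K$ be the $L^2$ projection onto $\mathcal B_K$. Given a residual $g(y;t)$, define
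\begin{equation}\label{eq:est}
\hat\epsilon=\operatorname*{argmin}_{\epsilon\in\mathcal B_K}
\left\{\frac12\|\epsilon\|_{L^2}^2-\mP_n\!\left[\frac{\epsilon(A)\,g(Y;\hat\theta(X,A))}{\hat\pi(A\mid X)}\right]\right\},
\qquad
\hat\psi=\Pi_K\mP_n[\hat\theta(X,\cdot)]+\hat\epsilon .
\end{equation}
Clipping $\hat\psi$ to $J$ keeps it in the parameter space and cannot increase its error.

\paragraph{Convergence rate.}
We allow either sample splitting or the complexity condition of \citet{li}.

\begin{assumption}[Complexity]\label{as:rad}
Either the pilots are independent of the sample, or $\hat\mu\in\cU$ and $\hat\pi\in\cQ$. Here $\cU,\cQ$ are fixed, pointwise separable classes with values in $\kappa'(J)$ and $[1/c_\pi,c_\pi]$, and $\Rad_n(\cU)+\Rad_n(\cQ)=O(n^{-1/2})$.
\end{assumption}

\begin{theorem}[Convergence rate]\label{thm:rate}
Let Assumptions~\ref{as:model} and~\ref{as:rad} hold, with $\|\hat\pi-\pi\|_\infty=O_p(r_1)$ and $\|\hat\mu-\mu\|_\infty=O_p(r_2)$. Fix $1\le k<N$.
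\begin{enumerate}
\item[(a)] The estimator \eqref{eq:est} with $g=g_k$ and $K\asymp n^{1/(2\ell+1)}$ satisfies
\[
\|\hat\psi-\psi\|_{L^2}=O_p\bigl(n^{-\ell/(2\ell+1)}+r_1r_2+r_2^{k+1}\bigr).
\]
\item[(b)] Suppose that the family exists for every positive dispersion, that is, it is infinitely divisible. Let $\varphi$ be an unknown point of a compact interval $\Phi\subset(0,\infty)$. Then the same rate holds when $g_k$ is computed at the estimate of $\varphi$ defined by \eqref{eq:newton}, which uses the same sample.
\end{enumerate}
\end{theorem}

\begin{remark}
\citet{li} assume $\ell\ge2$, so the first term is at most $n^{-2/5}$. We need no derivatives of the nuisance functions. The change in the last term matters when $r_1\ll r_2$. For example, take Poisson outcomes, $\ell=2$, $r_1=n^{-3/10}$ and $r_2=n^{-1/10}$. Then \eqref{eq:old} gives $n^{-1/5}$, while $k=3$ gives $n^{-2/5}$.
\end{remark}

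\subsection{Minimax Risk}\label{sec:minimax}

We use the structure-agnostic framework of \citet{bkw}, with the uniform errors of \eqref{eq:old}. For fixed pilots, let $\mathcal P$ be the set of laws satisfying Assumption~\ref{as:model}, $\|\hat\pi-\pi\|_\infty\le r_1$ and $\|\hat\theta-\theta\|_\infty\le r_2$. Define
\[
\Rn=\Rn(r_1,r_2)=\sup_{\hat\theta,\hat\pi}\ \inf_{\tilde\psi}\ \sup_{\mP\in\mathcal P}\ \mE\|\tilde\psi-\psi\|_{L^2},
\]
where the infimum is over all estimators. The family enters the answer through one bias--variance problem.

\begin{definition}[Curvature cost]
For $0<r\le\bar r$, let $J_r=\{t:[t-r,t+r]\subset J\}$. With $\inf\emptyset=\infty$, put
\begin{gather*}
v_t(r,b)=\inf_g\Bigl\{\sup_{|u|\le r}\mE_{t+u}g(Y)^2:\ \sup_{|u|\le r}|\mE_{t+u}g(Y)-u|\le b\Bigr\},\\
V(r,b)=\sup_{t\in J_r}v_t(r,b),\qquad
\delta_n(r)=\inf_{b>0}\bigl\{b+(V(r,b)/n)^{\gamma}\bigr\}.
\end{gather*}
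We call the two suprema in $v_t$ the second moment and the bias of $g$.
\end{definition}

\begin{theorem}[Minimax risk]\label{thm:minimax}
For every EDF, uniformly in $n\ge1$, $0\le r_1\le1$ and $0<r_2\le\bar r$,
\[
\Rn(r_1,r_2)\asymp n^{-1/2}+r_1r_2+\delta_n(r_2).
\]
An estimator of the form \eqref{eq:est} attains this rate. Moreover, $c\min(r,n^{-\gamma})\le\delta_n(r)\le r$.
\end{theorem}

Thus the plug-in estimator is optimal when $r_2\le n^{-\gamma}$. \emph{In the remaining theorems, $r_2=r_2(n)$ is any sequence with $n^{-\gamma}\le r_2\le\bar r$, and $n$ is large.} Then $\Rn\asymp r_1r_2+\delta_n(r_2)$. Double robustness in its usual form is the statement that $\delta_n(r_2)\asymp n^{-\gamma}$.

If $Q_\theta$ has a Lebesgue density $f_\theta$ that is absolutely continuous on $\mR$, let $\mathcal I(\theta)=\int(\partial_yf_\theta)^2/f_\theta\,dy$ be its Fisher information for \emph{location}. Otherwise let $\mathcal I(\theta)=\infty$.

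\begin{theorem}[Classification]\label{thm:class}
Every EDF falls under exactly one of (a)--(c), and (d) holds for all of them.
\begin{enumerate}
\item[(a)] If $N<\infty$, then $\Rn\asymp n^{-\gamma}+r_1r_2+r_2^{N}$.
\item[(b)] If $N=\infty$ and $\mathcal I$ is infinite somewhere on $J$, then $\delta_n(r_2)=O(n^{-\gamma})$ if and only if $r_2=O(n^{-\varepsilon})$ for some $\varepsilon>0$.
\item[(c)] If $\mathcal I$ is finite on $J$, then $\Rn\asymp n^{-\gamma}+r_1r_2$ for all $r_2$.
\item[(d)] For fixed $r_2$, $\Rn(0,r_2)\to0$ if and only if $\sum_{y\in S}(1+|y|)^{-1}=\infty$.
\end{enumerate}
\end{theorem}

\subsection{Exponential Family Examples}\label{sec:examples}

\subsubsection{Bernoulli and Binomial Distributions}
For a binomial outcome with $M$ trials, $\Rn\asymp n^{-\gamma}+r_1r_2+r_2^{M+1}$. By Theorems~\ref{thm:rate} and~\ref{thm:class}(a), the exponent $2$ in \eqref{eq:old} is optimal for two-point families and for no others.

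\subsubsection{Poisson Distribution}
Count families with infinite support fall under case (b). When $r_2$ decays more slowly than every power of $n$, the order of the residual must grow with $n$.

\begin{theorem}\label{thm:poisson}
For Poisson outcomes,
\[
\log\frac1{\delta_n(r_2)}=\frac{(1+o(1))\log n}{2+\dfrac1\ell+\dfrac{\log\log n}{\log\coth(r_2/2)}} .
\]
\end{theorem}

For $r_2=(\log n)^{-s}$, this gives $\delta_n=n^{-1/(2+1/\ell+1/s)+o(1)}$. For fixed $r_2$, it tends to zero more slowly than every power of $n$.

\subsubsection{Gamma and Inverse Gaussian Distributions}
The Gaussian and inverse Gaussian families fall under case (c). The Gamma family with shape $\alpha=1/\varphi$ does so exactly when $\alpha>2$.

\begin{theorem}\label{thm:gamma}
For Gamma outcomes, let $k_n=\lceil\log n/\log(e+1/r_2)\rceil$. Then
\[
\delta_n(r_2)\asymp\left(\frac{W(k_n)}n\right)^{\gamma},\qquad
W(k)=\sum_{j=1}^kj^{1-\alpha}\asymp
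\begin{cases}1,&\alpha>2,\\ \log(ek),&\alpha=2,\\ k^{2-\alpha},&\alpha<2.\end{cases}
\]
\end{theorem}

\subsection{Multiscale Targeting for Smooth Outcome Models}\label{sec:smooth}

So far only the average $\psi$ has been smooth. Let $\Rs\le\Rn$ be the minimax risk under the further restriction that $\theta(x,\cdot)$ and $\hat\theta(x,\cdot)$ lie in $\Sigma(\ell,C_\Sigma)$ for every $x$. The assumptions of \citet{li} imply this restriction with $\ell=2$.

Expand $\theta$ in powers of the pilot's error. The term of order $j$ now contributes a curve whose H\"older norm decays geometrically in $j$. The noisy high-order corrections can therefore use coarser sieves than the low-order ones. The resulting estimator is \eqref{eq:multi}.

\begin{theorem}\label{thm:smooth}
For every EDF, $\Rs\ge c(n^{-\gamma}+r_1r_2)$, and parts (a) and (d) of Theorem~\ref{thm:class} also hold for $\Rs$. There are constants $c_*,C_*>0$ with the following properties.
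\begin{enumerate}
\item[(a)] We have $\Rs\asymp n^{-\gamma}+r_1r_2$ for Gamma outcomes of any shape and all $r_2$, for negative binomial outcomes if $r_2\le c_*$, and for Poisson outcomes if $r_2\le c_*(\log\log n/\log n)^{\ell}$.
\item[(b)] For Poisson outcomes, $n^{\gamma}\Rs(0,r_2)\to\infty$ if $r_2\ge C_*(\log\log n/\log n)^{\ell}$. If $r_2=(\log n)^{-s}$ with $0<s<\ell$, then $\Rs(0,r_2)=n^{-s/(2s+1)+o(1)}$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

The product $r_1r_2$ in \eqref{eq:old} is necessary for every family. The other two terms can be replaced by $n^{-1/2}+\delta_n(r_2)$, which is optimal when only the ADCF is smooth. Smoothness of the outcome models in the dose can reduce the risk further.

These results have limits. The gain over $r_2^2$ needs the EDF to be the true conditional law, whereas a first-order correction needs only the conditional mean. The lower bounds treat the pilots as given and impose no smoothness in $x$. The tuning uses $\ell$, and the minimax estimators also use $r_2$. The explicit Poisson formula is sharp only on the logarithmic scale. We have not studied the estimators numerically.

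\appendix

\section{Related Works}

\paragraph{Targeted Regularization and Dose Curves}
\citet{shi} introduce targeted regularization, and \citet{nie} extend it to continuous treatments. \citet{tec} treat exposure shifts with exponential family outcomes, and \citet{li} treat the ADCF. All of these use first-order residuals. The estimator \eqref{eq:est} is also a series version of the pseudo-outcome regressions of \citet{kennedy} and \citet{bonvini}. Their target is linear in $\mu$, so it has no curvature term.

\paragraph{Higher-Order Orthogonality}
\citet{msz} define higher-order orthogonality. \citet{bjw,bjw2} construct it in likelihood models for finite-dimensional targets, including average effects, extending the projected scores of \citet{wl}. The fixed-order bias reduction of Lemma~\ref{lem:res} belongs to that line of work. The exactly unbiased residual in Theorem~\ref{thm:class}(c) comes from the Stein identity \citep{hudson}. Our additions are the curve estimator without sample splitting, the treatment of unknown dispersion for all infinitely divisible families, the optimal growing-order and multiscale corrections, and the lower bounds.

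\paragraph{Minimax Theory}
\citet{bkw} and \citet{jin} prove that first-order debiasing is structure-agnostic optimal for many scalar targets. \citet{jms} show that in partially linear models the answer depends on the law of the treatment noise. These papers mainly measure pilot errors in integrated norms, whereas we use the uniform norms of \eqref{eq:old}. Our duality lemma adapts the argument of \citet{pw}, which builds on \citet{dl}. Randomizing the nuisance functions over fine covariate cells follows \citet{rr}. Estimating a polynomial approximation without bias goes back to \citet{lns}, and orders of size $\log n/\log\log n$ are familiar from Poisson mixtures \citep{roueff}. The entire function in the proof of Theorem~\ref{thm:class}(d) is of the kind used by \citet{lk}.

\section{Proof Details}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:res} (Polynomial residuals)}

Since $k<N$, the Gram matrix of $1,y,\dots,y^k$ under $Q_t$ is positive definite. Its entries are analytic in $t$. This gives existence, uniqueness and analyticity. For $g\in L^2(Q_t)$ and small $u$, put
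\begin{equation}\label{eq:D}
D_g(u)=\mE_t\bigl[(g(Y)-u)e^{uY/\varphi}\bigr]=(\mE_{t+u}g-u)\,\mE_te^{uY/\varphi}.
\end{equation}
Then $D_g^{(j)}(0)=\varphi^{-j}\mE_t[g(Y)Y^j-\varphi jY^{j-1}]$. For $g=g_k$ this vanishes for all $j\le k$. Hence the smooth function $(\theta,t)\mapsto\mE_\theta g_k(Y;t)-(\theta-t)$ and its first $k$ derivatives in $\theta$ vanish at $\theta=t$. Taylor's theorem on the compact set $J^2$ gives the bound. \qed

\subsection{Proof of Theorem~\ref{thm:rate} (Convergence rate)}

\paragraph{Step 1. Decomposition.}
Multiply the $K$ Walsh functions that are constant on the cells by the first $m$ orthonormal Legendre polynomials of $[0,1]$, evaluated at the fractional part of $Ka$. This gives an orthonormal basis $e_1,\dots,e_{mK}$ of $\mathcal B_K$ with $\|e_j\|_\infty\le C$. Put
\[
f_j=\frac{e_j(A)g(Y;\hat\theta)}{\hat\pi},\qquad
\tilde f_j=\int_0^1e_j(a)\hat\theta(X,a)\,da .
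\]
Then $\hat\psi=\sum_je_j\mP_n(f_j+\tilde f_j)$. Let $u=\theta-\hat\theta$ and $B=\mE_\theta g(Y;\hat\theta)-u$, both functions of $(x,a)$. We obtain
\begin{equation}\label{eq:dec}
\hat\psi-\psi=(\Pi_K\psi-\psi)
+\Pi_K\mE_X\Bigl[\Bigl(\frac{\pi}{\hat\pi}-1\Bigr)u+\frac{\pi}{\hat\pi}B\Bigr]
+\sum_je_j\,(\mP_n-\mP)(f_j+\tilde f_j).
\end{equation}
The first term has norm at most $CK^{-\ell}$, by Taylor's theorem on each cell. The second has norm at most $C(\|\hat\pi-\pi\|_\infty\|u\|_\infty+\|B\|_\infty)$.

\paragraph{Step 2. A uniform bound.}
In part (a), take $\Phi=\{\varphi\}$. Let $F(z;v,p,\phi)$ be bounded by $\Lambda(y)$ and $\Lambda(y)$-Lipschitz in $(v,p,\phi)\in\kappa'(J)\times[1/c_\pi,c_\pi]\times\Phi$, where $\Lambda(y)=C(1+|y|)^C$. We claim that
\begin{equation}\label{eq:emp}
T=\sup_{\bar\mu\in\cU,\,\bar\pi\in\cQ,\,\phi\in\Phi}
\bigl|(\mP_n-\mP)F(Z;\bar\mu(X,A),\bar\pi(A\mid X),\phi)\bigr|
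\quad\text{satisfies}\quad\mE T^2\le\frac Cn .
\end{equation}
If the pilots are independent of the sample, condition on them and let the classes be singletons.

Generate each $Y_i$ by the quantile transform from a uniform variable independent of $(X_i,A_i)$. The laws $Q_\theta$ increase stochastically in $\theta$, so $Y_i$ lies between the corresponding quantiles for the two endpoints of $J$. Hence $\Lambda(Y_i)\le\xi_i$, where the $\xi_i$ are i.i.d., have all moments, and are independent of the covariates and treatments.

The inequality of \citet{maurer} states that if $|F_i(s)-F_i(s')|\le\|v_i(s)-v_i(s')\|_2$ for all $s,s'$, then $\mE\sup_s\sum_i\tau_iF_i(s)\le\sqrt2\,\mE\sup_s\sum_{i,l}\tau_{il}v_{il}(s)$. Symmetrize, subtract one fixed member of the class, and apply this inequality with $v_i=\xi_i(\bar\mu(X_i,A_i),\bar\pi(A_i\mid X_i),\phi)$. This gives
\[
\mE T\le\frac C{\sqrt n}+\frac Cn\sum_{\mathcal F\in\{\cU,\cQ\}}
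\mE\sup_{f\in\mathcal F}\Bigl|\sum_i\tau_i\xi_if(X_i,A_i)\Bigr| .
\]
Write $\xi_i=\int_0^\infty1\{\xi_i>s\}\,ds$ and apply Assumption~\ref{as:rad} to the subsample $\{i:\xi_i>s\}$. Each expectation on the right is then at most $C\int_0^\infty\sqrt{n\Pr(\xi_1>s)}\,ds\le C\sqrt n$. The Efron--Stein inequality gives $\operatorname{Var}T\le C\mE\xi_1^2/n$. This proves \eqref{eq:emp}.

\paragraph{Step 3. Known dispersion.}
The bound \eqref{eq:emp} applies to each $f_j$, with a constant free of $j$ and $K$. It also applies to $F=e_j(a)h(v)/\pi(a\mid x)$. The conditional expectation of this last process, given $X_1,\dots,X_n$, is the process for $\tilde f_j$. By Jensen's inequality, the bound therefore holds for $\tilde f_j$ too. Summing over $j$ shows that the last term of \eqref{eq:dec} has norm $O_p(\sqrt{K/n})$. Lemma~\ref{lem:res} gives $\|B\|_\infty=O_p(r_2^{k+1})$, and (a) follows.

\paragraph{Step 4. The dispersion score is not a polynomial.}
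In the Gaussian family $g_k=g_1$ does not involve $\varphi$, so no estimate is needed. Assume from now on that the family is not Gaussian. A nondegenerate infinitely divisible law has infinite support. So the orthonormal polynomials $p_j(\cdot\,;t,\phi)$ of the law with parameters $(t,\phi)$ exist for all $j$, and their coefficients are smooth in $(t,\phi)$. Put
\[
d_j(t,\phi)=\partial_{\phi'}\mE_{t,\phi'}\,p_j(Y;t,\phi)\big|_{\phi'=\phi}.
\]
We claim that, for each $(t,\phi)$, infinitely many $d_j$ are nonzero.

Otherwise $P=\sum_jd_jp_j$ is a polynomial, and $\partial_\phi\mE_{t,\phi}Y^i=\mE_{t,\phi}[Y^iP(Y)]$ for every $i$. Let
\[
H(s)=\{\kappa(t+\phi s)-\kappa(t)\}/\phi,\qquad M=e^H,
\]
so that $M$ is the moment generating function. Let $\mE^s$ denote expectation under the law tilted by $e^{sy}$. We have $\phi\,\partial_\phi H=sH'-H$. Comparing Taylor coefficients and continuing analytically gives, whenever $t+\phi s\in\Theta$,
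\begin{equation}\label{eq:ode}
\phi\,\mE^sP(Y)=sH'(s)-H(s),\qquad\text{that is,}\qquad
\phi\,P(d/ds)M=sM'-M\log M .
\end{equation}
If $\deg P\le1$, differentiating gives $sH''(s)=c_0H''(s)$ for a constant $c_0$. This is impossible because $H''>0$.

So let $p=\deg P\ge2$, $s\ge0$ and $x=(\mE^s|Y|^p)^{1/p}$. For a suitable sign, $\pm P(y)\ge c|y|^p-C(1+y_-^p)$, where $y_-=\max(-y,0)$. Stochastic monotonicity gives $\mE^sY_-^p\le\mE^0Y_-^p$. Convexity gives $0\le sH'-H\le s\{H'(s)-H'(0)\}\le s(x+C)$. Thus \eqref{eq:ode} yields $x^p\le C+Cs(x+1)$, and so $|H'(s)|\le x\le C(1+s)$.

Suppose the domain of $M$ had a finite right endpoint $s^*$. Then $\log M$ and $M',\dots,M^{(p)}$ would be bounded on $[0,s^*)$. Hence $M,\dots,M^{(p-1)}$ would have limits at $s^*$, the first of them positive. The analytic differential equation \eqref{eq:ode} would continue $M$ analytically across $s^*$. But the Laplace transform of a positive measure is singular at its abscissa of convergence \citep[Chapter~II, \S5]{widder}. So there is no such endpoint.

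The same argument applies to $s\le0$. Hence $|H'(s)|\le C(1+|s|)$ on all of $\mR$. The L\'evy--Khintchine formula gives $H''(s)=\sigma^2+\int y^2e^{sy}\,\Pi(dy)$, which grows exponentially in some direction unless the L\'evy measure $\Pi$ vanishes. So the law is Gaussian, a contradiction.

\paragraph{Step 5. Estimating the dispersion.}
By Step 4 and compactness, there is $k'>k$ with $\sum_{k<j\le k'}d_j^2>0$ on $J\times\Phi$. Define
\[
\varrho(y;t,\phi)=\sum_{k<j\le k'}d_jp_j(y)\Big/\sum_{k<j\le k'}d_j^2 .
\]
Let $[\cdot]_\Phi$ denote clipping to $\Phi$. The estimate of $\varphi$ is $\hat\varphi_k$, where
\begin{equation}\label{eq:newton}
\hat\varphi_0=\Bigl[\mP_n\frac{(Y-\hat\mu)^2}{\kappa''(\hat\theta)}\Bigr]_\Phi,\qquad
\hat\varphi_{i+1}=\bigl[\hat\varphi_i+\mP_n\varrho(Y;\hat\theta,\hat\varphi_i)\bigr]_\Phi .
\end{equation}
Put $G(u,\phi)=\mE_{t+u,\varphi}\,\varrho(Y;t,\phi)$. The polynomial $\varrho(\cdot\,;t,\varphi)$ is orthogonal to all polynomials of degree at most $k$, so $G(u,\varphi)=O(|u|^{k+1})$. Differentiating the identity $\mE_{t,\phi}\varrho(Y;t,\phi)=0$ gives $\partial_\phi G(0,\varphi)=-1$. Hence, uniformly for $t,t+u\in J$ and $\phi\in\Phi$,
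\[
|G(u,\phi)-(\varphi-\phi)|\le C\bigl\{|u|^{k+1}+|\phi-\varphi|\,(|u|+|\phi-\varphi|)\bigr\}.
\]
We may assume $r_2\le1$. With $\Delta_i=|\hat\varphi_i-\varphi|$, the bound \eqref{eq:emp} gives
\[
\Delta_0=O_p(n^{-1/2}+r_2),\qquad
\Delta_{i+1}=O_p\bigl(n^{-1/2}+r_2^{k+1}+\Delta_i(r_2+\Delta_i)\bigr).
\]
By induction, $\Delta_i=O_p(n^{-1/2}+r_2^{i+1})$ for $i\le k$. The coefficients of $g_k$ are smooth in the dispersion, so using $\hat\varphi_k$ adds at most $C\Delta_k$ to $\|B\|_\infty$. The stochastic bound of Step 3 is uniform over $\Phi$. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:minimax} (Minimax risk)}\label{app:minimax}

Write $r=r_2$.

\paragraph{Step 1. Elementary bounds.}
The choice $g=0$ gives $\delta_n(r)\le r$. Suppose $g$ has bias at most $r/4$ and second moment $V$. By Cauchy--Schwarz,
\[
r/2\le\mE_{t+r}g-\mE_tg\le2\sqrt V\,\bigl\|\sqrt{dQ_{t+r}}-\sqrt{dQ_t}\bigr\|_2\le Cr\sqrt V .
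\]
So $V\ge c$, and $\delta_n(r)\ge c\min(r,n^{-\gamma})$.

\paragraph{Step 2. Upper bound.}
Fix $b>0$ and $V$ with $V(r,b)<V\le n$. Larger $V$ need not be considered, since the choice $g=0$ already gives a bounded risk. Clip $\hat\theta$ to $J_r$, which preserves $\|\hat\theta-\theta\|_\infty\le r$.

For each $t\in J_r$, choose $g$ with bias at most $b$ and second moment less than $V$. Replacing it by $g1\{|g|\le2V/b\}$ raises the bias by at most $b/2$. The new $g$ is bounded, and $Q_\theta$ is continuous in total variation. So $g$ has bias at most $2b$ and second moment at most $V$ at all centers near $t$. A finite cover of $J_r$ gives a jointly measurable residual $g(y;t)$ with these two bounds.

In \eqref{eq:dec} we now have $\sum_j\operatorname{Var}f_j\le CKV$, and $\sum_j\operatorname{Var}\tilde f_j\le C$ by Bessel's inequality. Therefore
\begin{equation}\label{eq:basic}
\mE\|\hat\psi-\psi\|_{L^2}\le C\bigl(K^{-\ell}+r_1r_2+b+\sqrt{KV/n}+n^{-1/2}\bigr).
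\end{equation}
Take $K\asymp(n/V)^{1/(2\ell+1)}$ and optimize over $b$ and $V$.

\paragraph{Step 3. Hiding the covariate.}
Fix $t\in J_r$ and the pilots $\hat\theta\equiv t$, $\hat\pi\equiv1$. Consider a family of laws that satisfy the constraints defining $\mathcal P$ with a scalar covariate $U$, uniform on $[0,1)$. We claim that a lower bound over this family, for randomized estimators that see only $(A_i,Y_i)_{i\le n}$, is a lower bound for $\Rn$.

Let $X$ be uniform on $[0,1)^d$. For $\xi\in[0,1)^M$, let $U_\xi(x)$ be the fractional part of $Mx_1+\xi_{\lfloor Mx_1\rfloor+1}$, and substitute $U_\xi(X)$ for $U$. For each $\xi$, the variable $U_\xi(X)$ is uniform. So the resulting law lies in $\mathcal P$ and has the same ADCF.

Now draw $\xi$ uniformly. Except with probability $n^2/M$, the first coordinates of the $X_i$ fall in distinct cells of length $1/M$. Given such covariates, the $U_\xi(X_i)$ are independent and uniform. The mixture over $\xi$ is thus within $n^2/M$ in total variation of the experiment in which the covariates are independent of $(A_i,Y_i)_{i\le n}$. Estimators may be clipped to $J$, so the loss is bounded. Letting $M\to\infty$ proves the claim.

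\paragraph{Step 4. The terms $n^{-1/2}$ and $r_1r_2$.}
Let $\pi=\hat\pi=1$, and let $\theta=\hat\theta$ equal the two endpoints of $J$ on the two halves of the cube. Compare the laws that give the first half probability $1/2$ and $1/2+1/(4\sqrt n)$. Le Cam's two-point bound gives $\Rn\ge cn^{-1/2}$.

For the product we use Step 3. Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$, and put $\zeta_+(a)=\zeta(2a)+\zeta(2a-1)$. Choose a smooth $\sigma:[0,1]\to[-1,1]$ with $\sigma(1-a)=-\sigma(a)$ and $|\sigma|=1$ on the support of $\zeta_+$. Let $\eta=c_0r_1$ for a small constant $c_0$, and let $\tau=\pm1$ be a function of $U$. Consider the two models
\begin{align*}
&\Pr(\tau=1)=\tfrac12, &&\pi=1+\eta\tau\sigma(a), &&\theta=t+c_0r\,\tau\sigma(a)\zeta_+(a);\\
&\Pr(\tau=1)=\tfrac{1+\eta}2, &&\pi=1, &&\theta=t+c_0r\,\tau\zeta_+(a).
\end{align*}
Both satisfy the constraints. In both, $A$ is uniform, and given $A=a$ we have $\theta=t\pm c_0r\zeta_+(a)$ with probabilities $(1\pm\eta)/2$. So $(A,Y)$ has the same law in the two models. Their ADCFs differ by $c_0\eta r\zeta_+$, which gives $\Rn\ge cr_1r_2$.

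\paragraph{Step 5. Duality.}
For a probability measure $G$ on $[-r,r]$, write $P_G=\int Q_{t+u}\,G(du)$.

\begin{lemma}\label{lem:dual}
Suppose $v_t(r,b)>4V>0$. There are probability measures $G^w$ on $[-r,r]$, affine in $w\in[0,1]$, such that
\[
\int u\,d(G^w-G^0)=wb/2,\qquad
\chi^2(P_{G^w}\,\|\,P_{G^{w'}})\le2(w-w')^2b^2/V .
\]
\end{lemma}

\begin{proof}
For bounded $g$ and probability measures $G_0,G_1,G$ on $[-r,r]$, put
\[
\Gamma=\int(u-\mE_{t+u}g)\,d(G_1-G_0)+\frac bV\int g^2\,dP_G .
\]
For each $g$, the maximum of $\Gamma$ over the three measures is at least $b$. Otherwise $u-\mE_{t+u}g$ has oscillation below $b$, and $g$ has second moment below $V$. Then $g-\mE_tg$ has bias at most $b$ and second moment at most $4V$, contrary to the hypothesis.

The function $\Gamma$ is convex in $g$. It is affine and weakly continuous on the compact convex set of triples. Under these conditions the maximum and the infimum can be exchanged \citep[Theorem~2]{fan}. So there is one triple with $\Gamma\ge b$ for all bounded $g$.

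Taking $g=0$ gives $\Delta:=\int u\,d(G_1-G_0)\ge b$. Minimizing over scalar multiples of $g$ gives
\[
\Bigl(\int g\,d(P_{G_1}-P_{G_0})\Bigr)^2\le\frac{4b\Delta}V\int g^2\,dP_G .
\]
Thus $P_{G_1}-P_{G_0}$ has a density in $L^2(P_G)$ with squared norm at most $4b\Delta/V$. Set
\[
G^w=\tfrac12G+\tfrac12\{G_0+(wb/\Delta)(G_1-G_0)\}.
\]
Since $P_{G^{w'}}\ge P_G/2$, the divergence is at most $2(w-w')^2b^3/(\Delta V)$, and $\Delta\ge b$.
\end{proof}

\paragraph{Step 6. The term $\delta_n(r)$.}
Put $b=\delta_n(r)/3$. By the definition of $\delta_n$, $V(r,b)\ge n(2b)^{1/\gamma}$. So Lemma~\ref{lem:dual} applies at some $t\in J_r$ with $4V=nb^{2+1/\ell}$.

Let $K=\lceil b^{-1/\ell}\rceil$. For $\omega\in\{0,1\}^K$, put $w_\omega(a)=c_0\sum_j\omega_j\zeta(Ka-j+1)$. Take $\pi=1$, and let $\theta(U,a)-t$ be the $U$-quantile of $G^{w_\omega(a)}$. The ADCF is a constant plus $bw_\omega/2$. Since $bK^\ell\le C$, it lies in $\Sigma(\ell,C_\Sigma)$ for small $c_0$.

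Changing one coordinate of $\omega$ changes the law of $(A,Y)$ by a $\chi^2$ divergence of at most $2c_0^2b^2/(KV)\le8c_0^2/n$. For small $c_0$, the two $n$-sample laws are then within $1/2$ in total variation. By Assouad's lemma, the worst-case $L^1$ risk is at least a quarter of the total $L^1$ norm of the $K$ bumps. This equals $c_0b\|\zeta\|_1/8$. The $L^2$ norm dominates the $L^1$ norm, so Step 3 gives $\Rn\ge c\delta_n(r)$. \qed

\subsection{Proof of Theorem~\ref{thm:class} (Classification)}

For every fixed $1\le k<N$, Lemma~\ref{lem:res} gives $\delta_n(r)\le C(n^{-\gamma}+r^{k+1})$. This proves the upper bound in (a) and the sufficiency in (b).

\paragraph{Part (a), lower bound.}
Let $P(y)=\prod_{s\in S}(y-s)$. Up to a positive factor, $\mE_tP'(Y)$ is a nonzero exponential sum in $t$. Fix an interior point $t$ of $J$ where it does not vanish. For $(\lambda,g)\in\mR\times\mR^S$, put $D(u)=\mE_t[(g(Y)-\lambda u)e^{uY/\varphi}]$.

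The linear map from $(\lambda,g)$ to $(D^{(j)}(0))_{0\le j\le N}$ is injective. Indeed, if these derivatives vanish, then $\mE_t[gp]=\lambda\varphi\mE_tp'$ for all $p$ of degree at most $N$. The choice $p=P$ gives $\lambda=0$, and then $g=0$.

Take $\lambda=1$ and $r\le1$. By equivalence of norms, the Taylor polynomial of $D$ of degree $N$ has supremum norm at least $c(1+\|g\|)r^N$ on $[-r,r]$. The remainder is at most $C(1+\|g\|)r^{N+1}$. For small $r$, \eqref{eq:D} therefore shows that every $g$ has bias at least $cr^N$. A residual for an interval becomes one for a subinterval after adding a constant, so this extends to all $r\le\bar r$ with a smaller $c$ and a suitable center. Thus $V(r,b)=\infty$ for $b<cr^N$, and $\delta_n(r)\ge cr^N$.

\paragraph{Part (b), necessity.}
Suppose that $\delta_n(r_2)=O(n^{-\gamma})$ and that $r_2=n^{-o(1)}$ along a subsequence. Fix any $t\in J$. We show that $\mathcal I(t)<\infty$, which contradicts the hypothesis.

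Choose an interval of length $2r_2$ in $J$ that contains $t$, and recenter its residual at $t$. This gives $g_n$ with $\mE_tg_n^2\le C$ and $|\mE_{t+u}g_n-u|\le Cn^{-\gamma}$ on $[0,\eta_n]$ or on $[-\eta_n,0]$, where $\eta_n=\min(r_2,1/\log n)$. By Cauchy--Schwarz, the functions $D_{g_n}$ of \eqref{eq:D} are analytic and uniformly bounded on a fixed disc about zero. Equivalence of norms, applied to their Taylor polynomials of degree $j$, gives
\[
|D_{g_n}^{(j)}(0)|\le C_j\eta_n^{-j}(n^{-\gamma}+\eta_n^{j+1})\longrightarrow0
\]
along the subsequence.

Let $g$ be a weak limit point of these $g_n$ in $L^2(Q_t)$. All derivatives of $D_g$ vanish at zero. Since $D_g$ is analytic on a strip about the imaginary axis, $\mE_t[ge^{isY}]=i\varphi s\,\mE_te^{isY}$ for all real $s$. So the distributional derivative of $Q_t$ is the finite measure $-gQ_t/\varphi$. Hence $Q_t$ has a density $f_t$ of bounded variation. Its derivative is the integrable function $-gf_t/\varphi$, so $f_t$ is absolutely continuous and $\mathcal I(t)=\mE_tg^2/\varphi^2<\infty$.

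\paragraph{Part (c).}
Take $g=-\varphi\,\partial_yf_t/f_t$. For $\theta\in J$ we have $g=(\theta-t)-\varphi\,\partial_yf_\theta/f_\theta$. Hence $\mE_\theta g=\theta-t$ and $\mE_\theta g^2=(\theta-t)^2+\varphi^2\mathcal I(\theta)$. If $\theta_\pm$ are the endpoints of $J$, then $Q_\theta\le C(Q_{\theta_-}+Q_{\theta_+})$. So $V(r,b)\le C$ for all $r$ and $b$.

\paragraph{Part (d), sufficiency.}
Suppose the series diverges. Let a finite signed measure $\sigma$ on $J$ annihilate $\theta\mapsto\mE_\theta g$ for every bounded $g$. Then the entire function $F(z)=\int e^{(z\theta-\kappa(\theta))/\varphi}\,\sigma(d\theta)$ vanishes on $S$, and $|F(z)|\le Ce^{C|\operatorname{Re}z|}$.

If $S$ has a finite accumulation point, then $F=0$. Otherwise its zeros violate the Blaschke condition in the right or the left half-plane, where $F(z)e^{\mp Cz}$ is bounded, and again $F=0$. So $\sigma=0$. By the Hahn--Banach theorem, the functions $\theta\mapsto\mE_\theta g$ are dense in $C(J)$. Hence $V(r,b)<\infty$ for all $b>0$, and $\delta_n(r)\to0$.

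\paragraph{Part (d), necessity.}
Suppose the series converges, so that $S=\{y_0,y_1,\dots\}$ is discrete. Put $\shc z=(\sinh z)/z$ and
\[
F(z)=(z-y_0)\,\shc(\eta z)^{2j_0+2}\prod_{1\le j\le j_0}(z-y_j)^2
\prod_{j>j_0}\Bigl\{\Bigl(1-\frac z{y_j}\Bigr)\shc\frac{\sqrt3\,z}{y_j}\Bigr\}^2 .
\]
Choose $j_0$, and then $\eta>0$, so that $6\sum_{j>j_0}|y_j|^{-1}+(2j_0+2)\eta<r/\varphi$. Then $F$ is entire of exponential type less than $r/\varphi$. Since $(1+x^2/3)\sin^2x\le x^2$, each factor with $j>j_0$ has modulus at most one on the imaginary axis. So $F$ is square integrable there. By the Paley--Wiener theorem, $F(z)=\int_{-r}^re^{zu/\varphi}f(u)\,du$ for some $f\in L^2$.

Fix $t\in J_r$ and let $\sigma(du)=e^{\kappa(t+u)/\varphi}f(u)\,du$. The function $F$ has a simple zero at $y_0$ and double zeros on the rest of $S$. For every $g$ with finite second moment, Fubini's theorem gives
\[
\int\mE_{t+u}g\,d\sigma=\sum_{y\in S}\nu_\varphi\{y\}e^{ty/\varphi}g(y)F(y)=0,\qquad
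\int u\,d\sigma=\varphi\sum_{y\in S}\nu_\varphi\{y\}e^{ty/\varphi}F'(y)\ne0 .
\]
So $V(r,b)=\infty$ for $b<|\int u\,d\sigma|/\|\sigma\|$, and $\delta_n(r)$ stays away from zero. \qed

\subsection{Proofs of Theorems~\ref{thm:poisson} and~\ref{thm:gamma} (Poisson and Gamma rates)}\label{app:qvf}

We use the orthogonal polynomials of \citet[\S8]{morris}, rescaled. Consider the Poisson family, the Gamma family with shape $\alpha$, or the negative binomial family with size $\alpha$. For each mean $\mu_0$, there is a complete orthogonal system of polynomials $P_j$ in $L^2(Q_{h(\mu_0)})$ with
\[
\mE_{h(\mu)}P_j(Y)=z^j,\quad z=\mu/\mu_0-1,\qquad\text{and}\qquad
\mE_{h(\mu_0)}P_j(Y)^2=w_j .
\]
With $(\alpha)_j$ the rising factorial, the weights $w_j$ are, respectively,
\[
\frac{j!}{\mu_0^j},\qquad\frac{j!}{(\alpha)_j}\asymp j^{1-\alpha},\qquad
\frac{j!}{(\alpha)_j}\Bigl(1+\frac\alpha{\mu_0}\Bigr)^j .
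\]
Since $Y\ge0$, we have $Q_{h(\mu)}\le CQ_{h(\mu_0)}$ for $\mu\le\mu_0$ in a compact set of means. For such $\mu$ and any $g=\sum_jc_jP_j$ in $L^2(Q_{h(\mu_0)})$, it follows that
\begin{equation}\label{eq:morris}
\mE_{h(\mu)}g=\sum_jc_jz^j,\qquad
\mE_{h(\mu)}g^2\le C\,\mE_{h(\mu_0)}g^2,\qquad
\mE_{h(\mu_0)}g^2=\sum_jc_j^2w_j .
\end{equation}
In this subsection $r=r_2$, $t\in J_r$ and $\mu_0=\kappa'(t+r)$. We write $T_i$ for the Chebyshev polynomials. The polynomial $s\mapsto T_i(1+s)$ has nonnegative coefficients, and $T_i(x)\le(2x)^i$ for $x\ge1$. Each Chebyshev coefficient of a function is at most twice its supremum norm.

\paragraph{Poisson outcomes.}
Put $q=\tanh(r/2)$, and write $\mu=e^t(\cosh r+x\sinh r)$ with $x\in[-1,1]$. Then $x=1+z(1+q)^2/(2q)$, $|z|\le4q$, and
\[
u=\log\frac{1+2qx+q^2}{1-q^2}=-\log(1-q^2)-2\sum_{i\ge1}\frac{(-q)^i}iT_i(x).
\]
Truncating at $i=k$ leaves an error of at most $Cq^{k+1}$. As a polynomial in $z$, $q^iT_i(x)$ has coefficients whose sum is at most $6^i$. So \eqref{eq:morris} gives
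\begin{equation}\label{eq:pup}
V(r,Cq^{k+1})\le C^kk!\qquad(k\ge1).
\end{equation}

Conversely, the $k$th Chebyshev coefficient shows that $u$ is at uniform distance at least $q^k/k$ from every polynomial of degree less than $k$. If $g$ has bias at most $b$ and second moment $V$, then $|c_j|\le\sqrt{V/w_j}$, so
\[
q^k/k\le b+\sum_{j\ge k}|c_j|(4q)^j\le b+(Cq)^k\sqrt{V/k!}.
\]
Therefore
\begin{equation}\label{eq:plow}
V(r,b)\ge c^kk!\qquad\text{whenever } b\le q^k/(2k).
\end{equation}
The constants in \eqref{eq:pup} and \eqref{eq:plow} do not depend on $k$.

Let $L=\log n$, $\Lambda=\log(1/q)\ge c$ and $x_n=L/(\Lambda/\gamma+\log L)$. We must show that $\log(1/\delta_n)\sim x_n\Lambda$. By passing to subsequences, it is enough to treat two cases.

Suppose $\Lambda/\log L\to\infty$, so that $x_n\Lambda\sim\gamma L$. For $k=\lceil L/\Lambda\rceil$, \eqref{eq:pup} gives bias $O(1/n)$ and second moment $n^{o(1)}$. Together with $\delta_n\ge cn^{-\gamma}$, this proves the claim.

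Suppose $\Lambda=O(\log L)$, so that $x_n\asymp L/\log L$. Fix $\varepsilon\in(0,1)$ and take $k=\lceil(1\pm\varepsilon)x_n\rceil$. For any fixed $c_1>0$,
\[
\log(c_1^kk!/n)=-(1\pm\varepsilon)x_n\Lambda/\gamma\pm\varepsilon L+o(L).
\]
With the minus sign, \eqref{eq:pup} gives $\log(1/\delta_n)\ge(1-\varepsilon-o(1))x_n\Lambda$. With the plus sign, \eqref{eq:plow} gives
\[
\delta_n\ge\min\{q^k/(2k),(c^kk!/n)^\gamma\}\ge\exp\{-(1+\varepsilon+o(1))x_n\Lambda\}.
\]
Letting $\varepsilon\to0$ proves Theorem~\ref{thm:poisson}. \qed

\paragraph{Gamma outcomes.}
Here $\theta=-1/\mu$, so
\[
u=r+\mu_0^{-1}\sum_{j\ge1}(-1)^{j-1}z^j,\qquad z\in[-q,0],\qquad q=2r/|t-r| .
\]
We have $q\asymp r$, and $q$ is bounded away from one. Truncation at $j=k$ and \eqref{eq:morris} give bias at most $Cq^{k+1}$ and second moment at most $CW(k)$, with $C$ free of $k$. Taking $k$ to be a large constant multiple of $k_n$ makes the bias $O(1/n)$. This proves the upper bound.

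For the lower bound we may assume that $k_n$ exceeds a large constant, since $\delta_n\ge cn^{-\gamma}$. We may also restrict to $b\le n^{-\gamma/2}$, since $W(k_n)\le k_n^2\le C\sqrt n$. It suffices to show that any $g$ with bias at most $b$ and second moment at most $k_n^2$ has second moment at least $cW(k_n)$.

Write $\mE_{t+u}g-u=\sum_jd_jz^j$. By \eqref{eq:morris}, $|d_j|\le Ck_n2^j$. Let $\eta=c_1r\le\min(q,1/288)$. By the Chebyshev facts above, a polynomial of degree $2k$ that is bounded by $B$ on $[-\eta,0]$ has $j$th coefficient at most $3\cdot36^kB\eta^{-j}$ in modulus. Apply this to $\sum_{j\le2k}d_jz^j$, with $B=b+Ck_n(2\eta)^{2k+1}$. For $j\le k$ we get
\[
|d_j|\le3(36/\eta)^kb+Ck_n2^{-k}.
\]
Take $k=\lfloor c_2k_n\rfloor$, with $c_2$ so small that $(36/\eta)^k\le n^{\gamma/4}$. Since $k_n$ is large and $n\ge e^{k_n-1}$, the right side is at most $1/(2\mu_0)$. Hence $|c_j|\ge1/(2\mu_0)$ for $1\le j\le k$, and $\sum_jc_j^2w_j\ge cW(k)\ge cW(k_n)$. \qed

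\subsection{Proof of Theorem~\ref{thm:smooth} (Multiscale targeting)}

\paragraph{Step 1. Lower bounds.}
The reduction in Step 3 of Section~\ref{app:minimax} preserves smoothness in $a$, and the two models used for $r_1r_2$ are smooth in $a$. So $\Rs\ge cr_1r_2$. Next, run the Assouad argument with $b=n^{-\gamma}$ and $\theta=t+bw_\omega(a)$, which is free of $x$. Neighboring laws have Kullback--Leibler divergence at most $Cc_0^2b^2/K\le Cc_0^2/n$. So $\Rs\ge cn^{-\gamma}$.

We also have
\begin{equation}\label{eq:scalar}
\Rs\ge c\,\delta_n^\circ,\qquad\text{where}\quad
\delta_n^\circ=\inf_{b>0}\bigl\{b+\sqrt{V(r_2,b)/n}\bigr\}.
\end{equation}
To see this, apply Lemma~\ref{lem:dual} with $b=\delta_n^\circ/3$ and $4V=nb^2$. Compare the constant choices $w=0$ and $w=1/4$, for which $\theta$ is free of $a$. The ADCFs differ by $b/8$, and the divergence for one observation is at most $1/(2n)$.

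The proofs of the lower bounds in Theorem~\ref{thm:class}(a) and (d) showed that $V(r,b)=\infty$ for small $b$. By \eqref{eq:scalar}, they apply to $\Rs$ as well. The corresponding upper bounds follow from $\Rs\le\Rn$.

\paragraph{Step 2. The estimator.}
Consider the three families of Section~\ref{app:qvf}, and put $\mu_0(x,a)=\hat\mu(x,a)+r_2\sup_J\kappa''$. Then $z=\mu/\mu_0-1$ lies in $[-q,0]$, where $q=\min(q_0,Cr_2)$ for a constant $q_0<1$. We have $\theta=h(\mu_0)+\sum_{j\ge1}c_j(\mu_0)z^j$, where $(-1)^{j-1}c_j(\mu_0)$ equals, respectively,
\[
\frac1j,\qquad\frac1{\mu_0},\qquad\frac1j\Bigl\{1-\Bigl(\frac{\mu_0}{\mu_0+\alpha}\Bigr)^j\Bigr\}.
\]
These coefficients and their first $m$ derivatives are bounded uniformly in $j$.

Regard $c_j(\mu_0)z^j$ as a function of $(\theta,\hat\theta)$ on the convex set $\{|\theta-\hat\theta|\le r_2\}\subset J^2$. Its partial derivatives of order at most $m$ are bounded by $CH_j$, where $H_j=j^mq^{(j-m)_+}$. The functions $\theta(x,\cdot)$ and $\hat\theta(x,\cdot)$ are bounded and lie in $\Sigma(\ell,C_\Sigma)$, so their derivatives of order less than $m$ are bounded too. By the chain rule, $\psi_j=\mE_X[c_j(\mu_0)z^j]$ lies in $\Sigma(\ell,CH_j)$.

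From now on let $w_j$ denote its supremum over the range of $\mu_0$. Let $\hat\epsilon_j$ be the fluctuation in \eqref{eq:est} for the residual $c_j(\mu_0)P_j(Y)$, on $K_j\asymp1+(nH_j^2/w_j)^{1/(2\ell+1)}$ cells. Define
\begin{equation}\label{eq:multi}
\hat\psi=\mP_n[h(\mu_0(X,\cdot))]+\sum_{j=1}^k\hat\epsilon_j .
\end{equation}
The $j$th residual has conditional mean $c_jz^j$ and conditional second moment at most $Cw_j$, by \eqref{eq:morris}. As in \eqref{eq:basic},
\[
\mE\|\hat\epsilon_j-\psi_j\|_{L^2}\le C\bigl(H_jK_j^{-\ell}+\sqrt{K_jw_j/n}+r_1q^j\bigr).
\]
Put $\lambda_j=H_j^{1/\ell}w_j$. Summing over $j$ gives, with $C$ free of $k$,
\begin{equation}\label{eq:msrisk}
\Rs\le C\Bigl[n^{-1/2}+r_1r_2+q^{k+1}
+\sum_{j=1}^k\bigl\{(\lambda_j/n)^\gamma+\sqrt{w_j/n}\bigr\}\Bigr].
\end{equation}

\paragraph{Step 3. Part (a).}
Let $k\ge0$ be the largest integer with $q^k\ge n^{-\gamma}$. Since $2\gamma+\gamma/\ell=1$, we have $w_j/n\le\lambda_jn^{-2\gamma}$ for $j\le k$. So it suffices to bound $\lambda_j$, for $j\le k$, by a fixed decaying geometric sequence.

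For Gamma outcomes, $w_j\le Cj$ and $q\le q_0$, which is enough. For negative binomial outcomes, $\lambda_j\le C^jq^{(j-m)_+/\ell}$, which is enough when $r_2\le c_*$. For Poisson outcomes, $j!\le j^mk^{(j-m)_+}$ gives $\lambda_j\le C^j(kq^{1/\ell})^{(j-m)_+}$. The condition on $r_2$ gives $k\le C\log n/\log\log n$, and hence $kq^{1/\ell}\le Cc_*^{1/\ell}$. This is enough for small $c_*$.

\paragraph{Step 4. Part (b).}
Write $L=\log n$ and $\rho=\tanh(r_2/2)$. By \eqref{eq:plow} and \eqref{eq:scalar}, for every $k\ge1$,
\begin{equation}\label{eq:last}
\Rs\ge c\min\bigl\{\rho^k/k,\ \sqrt{c^kk!/n}\bigr\}.
\end{equation}
For the first claim, the risk increases with $r_2$, so we may take $r_2=C_*(\log L/L)^\ell$. Let $k_1=\lceil2/\ell\rceil$ and $k=\lfloor\gamma L/\log(1/\rho)\rfloor-k_1$, so that $k\sim(\gamma/\ell)L/\log L$. Then $n^\gamma\rho^k/k\ge\rho^{-k_1}/k\to\infty$. For large $C_*$ we have $ck\rho^{1/\ell}/e\ge2$, and so
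\[
n^{2\gamma}c^kk!/n=c^kk!\,n^{-\gamma/\ell}
\ge(ck\rho^{1/\ell}/e)^k\rho^{(k_1+1)/\ell}\longrightarrow\infty .
\]

For the second claim, let $r_2=L^{-s}$ and $k=\lfloor L/\{(2s+1)\log L\}\rfloor$. Both terms in \eqref{eq:last} equal $n^{-s/(2s+1)+o(1)}$, and so does $q^{k+1}$. Uniformly in $j\le k$,
\[
w_j\le n^{o(1)}L^j\le n^{1/(2s+1)+o(1)},\qquad
\lambda_j\le n^{o(1)}L^{j(1-s/\ell)}\le n^{(1-s/\ell)/(2s+1)+o(1)}.
\]
Substituting these bounds in \eqref{eq:msrisk} with $r_1=0$ gives $\Rs\le n^{-s/(2s+1)+o(1)}$. \qed

\end{document}
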